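# Local Renormalization Group Flow Matching without Regularity Assumptions: Decimation, Criticality, and Optimal Patch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model that reads only small patches is cheap, but it must still create correlations across the whole system. Renormalization group flow matching (RGFM), proposed by Masuki and Ashida, does so by reversing an exact renormalization group (RG) flow. Their theorem shows that buffers of width $O(\Lambda^{-1}\ln(L/\varepsilon))$ give Wasserstein error $\varepsilon$, where $\Lambda$ is the RG wavenumber and $L$ the linear size. It assumes that the RG flow is quasi-local and that the local velocity is uniformly Lipschitz, and it does not cover site decimation. We strengthen it in three ways. First, we remove the Lipschitz assumption and obtain a total variation bound. Second, in the same generality, we prove that the decimated sampler is accurate with patches of side $O(\ln^{3/2}(L/\varepsilon))$. Third, we prove the required quasi-locality for a class of ferromagnets that includes the critical $\varphi^4$ model in every dimension $d\ge5$, with an explicit range of couplings. For these data no assumption on the flow remains. A Gaussian example shows that both widths have the optimal order for tracking the RGFM path and its velocity.

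## I. INTRODUCTION

### A. Background

Flow matching generates data by integrating a learned velocity field from a simple reference distribution [1]. For spatial data, one would like to compute the velocity at each site from a small neighborhood. Whether this is possible depends on the entire probability path, and not only on the data.

Building on RG-based diffusion models [2], Masuki and Ashida [3] take this path to be the Polchinski flow [4] with a heat-kernel cutoff. Their main result, Theorem IV.16 of Ref. [3], bounds the 2-Wasserstein error of the local ODE. Besides conditions on the data, it makes three assumptions about the flow: quasi-locality of the effective interaction, local predictability of any latent variable, and a uniform Lipschitz bound on the local velocity (Assumptions IV.3–IV.5). Their algorithm also decimates the lattice, and they argue heuristically that patches of side $O(\ln L)$ then suffice.

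Related guarantees concern diffusion with white noise. Hu et al. [5] assume a finite Markov length along the path, and Xi [6] assumes quasi-local reverse dynamics. Gottwald et al. [7] prove locality of the score for strongly log-concave data, with constants that depend on the condition number. For deterministic samplers, Huang, Huang, and Lin [8] prove total variation bounds under hypotheses on two derivatives of the approximate score.

Locality of an RG map is itself a delicate property [9]. Constructive methods control critical $\varphi^4$ flows at sufficiently small coupling, treating large fields separately [10]. Bauerschmidt and Dagallier [11] obtained Hessian bounds valid for all fields from the inequality of Ding, Song, and Sun [12]. They use the Pauli–Villars cutoff, for which the fluctuation measure is ferromagnetic. The heat-kernel cutoff suppresses high wavenumbers fast enough for accurate decimation, but it destroys this ferromagnetic structure.

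### B. Summary of the main results

*Locality theorem (informal).—*

1. *If the RGFM velocity is exponentially well approximated in mean square by local fields, then the local ODE with buffers $O((1+\Lambda^{-1})\ln(L/\varepsilon))$ has total variation error at most $\varepsilon$. Clipping its output gives $W_2$ error at most $\varepsilon$. No Lipschitz condition is needed.*
2. *The same holds for the decimated sampler, with patches of side $O(\ln^{3/2}(L/\varepsilon))$ at every scale.*
3. *The hypothesis holds for the $\varphi^4$ model in $d\ge5$, at and above the critical temperature, when the coupling is below an explicit constant. After a fixed rescaling of the field, it also holds for Ising and $\varphi^4$ ferromagnets in every dimension above the critical temperature. For these data, the undecimated local ODE satisfies $W_2\le\varepsilon$ without clipping.*

Parts 1 and 2 cover both the local and the conditionally local distributions of Ref. [3].

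Section II defines the two samplers. Section III proves parts 1 and 2, Sec. IV proves part 3, and Sec. V gives the matching lower bounds. Section VI discusses limitations. Operator estimates and a moment bound are placed in the Appendices.

## II. RENORMALIZATION GROUP FLOW MATCHING

### A. Probability path and velocity field

Let $\Omega_L=(\mathbb Z/L\mathbb Z)^d$, where $L\ge4$ is a power of two, and let $N=L^d$. We write $|x|$ for the periodic sup-distance, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The derivatives $\nabla$ and $\partial_x$ act on the real field $\phi$. Constants $c,C>0$ may change from line to line.

Let $A$ be the adjacency matrix, and let $Q=2d+m^2-A$ with $1/L\le m\le1$. Its symbol is $\omega(k)+m^2$, where $\omega(k)=2\sum_j(1-\cos k_j)$ is the lattice form of $k^2$. We use the time $s=\Lambda^{-2}$ and the length $\ell_s=\sqrt{1+s}$.

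The RGFM path $p_s$ is the law of
$$
\phi=\xi+Z,\qquad \xi=e^{-sQ/2}\phi_0,\qquad Z\sim\mathcal N(0,C_s),\qquad C_s=\frac{1-e^{-sQ}}{Q},\tag{1}
$$
where $\phi_0\sim p_{\rm data}$ is independent of $Z$. It converges to $p_{\rm GS}=\mathcal N(0,Q^{-1})$. It satisfies $\partial_sp_s+\nabla\cdot(p_su_s)=0$ with
$$
u_s(\phi)=-\tfrac12\left(Q\phi+\nabla\ln p_s\right)=\tfrac12\left(J\phi-H\,\mathbb E[\phi_0|\phi]\right),\tag{2}
$$
where
$$
J=C_s^{-1}e^{-sQ}=\frac{Q}{e^{sQ}-1},\qquad H=C_s^{-1}e^{-sQ/2}=\frac{Q}{2\sinh(sQ/2)}.
$$
The velocity of Ref. [3] is $v_t=(ds/dt)u_s$, so the two ODEs have the same trajectories. We have $\|J\|,\|H\|\le1/s$ and $\lambda_s:=\|C_s^{-1}\|\le4d+1+1/s$. The conditional law of $\phi_0$ given $\phi$ is proportional to
$$
e^{-\frac12(\phi_0,J\phi_0)+(H\phi,\phi_0)}\,p_{\rm data}(d\phi_0).\tag{3}
$$

### B. Local generative modeling

Assign to each site a window $D_x\ni x$, which may change finitely many times as $s$ varies. For a target patch with a buffer, the window is their union. The patchwise flow-matching objective is minimized by
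$$
u^{\rm loc}_{s,x}=\mathbb E[u_{s,x}\,|\,\phi_{D_x}],\qquad\text{with error}\qquad \Delta_s^2=\mathbb E\|u_s-u_s^{\rm loc}\|^2 .
$$
We write $\Delta_s(l)$ when $D_x=\{z:|z-x|\le l\}$. Enlarging the windows can only decrease the error. If a solution of the local ODE $d\phi/ds=u^{\rm loc}_s(\phi)$ blows up, the sampler returns a failure symbol, which counts toward its total variation error.

Fix $0<\varepsilon\le1$ and constants $K,\gamma\ge1$, and set
$$
n=K\ln(L/\varepsilon),\qquad s_1=n/m^2,\qquad (\varepsilon/L)^\gamma\le s_0\le1 .
$$

**Definition II.1.** *Direct sampler.—* Start from $p_{\rm GS}$ at time $s_1$. Solve the local ODE down to $s_0$, with each $D_x$ containing the ball of radius $n\ell_s$ around $x$.

To define decimation, let $b\le L/2$ be a power of two. In each coordinate, retain the real Fourier modes with wavenumber below $\pi/b$, together with $\cos(\pi x_j/b)$. Let $\mathcal R_b$ send each normalized product of retained modes to its normalized restriction to the sublattice $b\,\Omega_{L/b}$, and let it annihilate all other modes. This is the periodic version of the transformation in Ref. [3].

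The field $\psi=\mathcal R_b\phi$ again has the form (1), with $Q$ replaced by $\mathcal R_bQ\mathcal R_b^{\top}$. By Eq. (2), its velocity is
$$
\tilde u_s=\mathbb E[\mathcal R_bu_s\,|\,\psi].\tag{4}
$$

**Definition II.2.** *Decimated sampler.—* Let $b(s)$ be the largest power of two with $b\le L/2$ and $b^2n\le s$, or $1$ if there is none. Start at $s_1$ from the image of $p_{\rm GS}$ under $\mathcal R_{b(s_1)}$. Solve the ODE for the local approximation of $\tilde u_s$, with windows containing the balls of radius $4n^{3/2}$ in $\Omega_{L/b}$. Whenever $b$ halves, draw the missing modes independently from $p_{\rm GS}$. Stop at $s_0$.

We call a quantity *polynomial* if it is at most $C(nL/\varepsilon)^C$, and *negligible* if it is at most $C(nL/\varepsilon)^Ce^{-cn}$. Here $c$ and $C$ must not depend on $L,\varepsilon,K$, or $s\in[s_0,s_1]$. A negligible quantity remains negligible when multiplied by a polynomial one or raised to a fixed positive power. It is smaller than any fixed power of $\varepsilon/L$ once $K$ is a large enough constant.

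## III. LOCAL APPROXIMABILITY OF THE PROBABILITY FLOW

### A. Assumption and main theorem

**Definition III.1.** *Velocity locality.—* A family of data distributions is velocity local for $s\ge s_0$ if there are $\alpha,c>0$, independent of $L$, such that $\mathbb E\|\phi_0\|^4\le L^\alpha$ and
$$
\Delta_s(l)\le\left[L(s+s^{-1})\right]^\alpha e^{-cl/\ell_s}\qquad(s\ge s_0,\ l\ge1).\tag{5}
$$

For $s\ge c_*L^2$, with any fixed $c_*>0$, Eq. (5) follows from the moment bound after increasing $\alpha$. Indeed, $\Delta_s(l)=0$ for $l\ge L/2$. For smaller $l$ the exponential is bounded below, and Eq. (2) bounds $\mathbb E\|u_s\|^2$.

By Theorem IV.15 of Ref. [3], the local and conditionally local distributions satisfying its Assumptions IV.1–IV.4 are velocity local for $s\ge\Lambda_{\rm UV}^{-2}$. That theorem does not use the Lipschitz assumption.

**Theorem III.1.** *Accuracy of the direct and decimated samplers.—* Suppose the data are velocity local for $s\ge s_0$. There is $K_0$, depending only on $d,\gamma,\alpha,c$, such that for $K\ge K_0$ the output law $\hat p$ of either sampler satisfies
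$$
{\rm TV}(p_{s_0},\hat p)\le\varepsilon .
$$
Suppose further that each output coordinate is clipped to $[-R_0,R_0]$, where $R_0=2(\mathbb E_{p_{s_0}}\|\phi\|^4)^{1/2}/\varepsilon$, and that failure is replaced by $0$. Then the resulting law is within $\varepsilon$ of $p_{s_0}$ in $W_2$.

*Remark.* Reference [3] identifies $p_{s_0}$, at $s_0=\Lambda_{\rm UV}^{-2}$, with $p_{\rm data}$. In Sec. IV we account for this endpoint error as well.

The proof needs a stability theorem and a proposition that transfers locality to the decimated lattice.

### B. Stability without Lipschitz continuity

We use the method of Ref. [8], which combines characteristics with an interpolation inequality. The additional observation is that the patchwise minimizer satisfies the necessary derivative bounds automatically, in expectation.

**Theorem III.2.** *Stability of the local ODE.—* In Eq. (1), let $Q$ be any positive definite $N\times N$ matrix, and let $\mathbb E\|\phi_0\|^4<\infty$. Choose arbitrary windows, and let $\hat p$ be the result of running the local ODE from $p_{s''}$ down to time $s'>0$. Then
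$$
{\rm TV}(p_{s'},\hat p)\le CN^{3/4}\int_{s'}^{s''}(\lambda_s\Gamma_s\Delta_s)^{1/2}\,ds,
$$
where $\Gamma_s=\lambda_s^{1/2}+\max_x\|(Q\phi)_x\|_4$ and $C$ is universal.

*Proof.* Put $f=u-u^{\rm loc}$. Fix $s$ and $x$, and let $p_D$ be the marginal density on $D=D_x$. Both $p_D$ and $p_Du_x^{\rm loc}$ are averages over $\phi_0$ of a Gaussian density times an affine function of $(\phi_0,\phi_D)$. Hence $u^{\rm loc}$ is smooth in $\phi$, with derivatives piecewise continuous in $s$.

Define
$$
a_j=\partial_x^jp/p,\qquad e_j=\partial_x^j(pu_x)/p,
$$
and let a bar denote conditional expectation given $\phi_D$. Integrating over the coordinates outside $D$ gives $\partial_x^jp_D=p_D\bar a_j$ and $\partial_x^j(p_Du_x^{\rm loc})=p_D\bar e_j$. The product rule then yields
$$
\frac{\partial_x^2(pf_x)}{p}=(e_2-\bar e_2)-(a_2-\bar a_2)\bar e_0-2(a_1-\bar a_1)(\bar e_1-\bar a_1\bar e_0).\tag{6}
$$

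Up to sign, $a_j$ is $[(C_s^{-1})_{xx}]^{j/2}$ times a conditional expectation of the $j$th Hermite polynomial of a standard normal variable. Thus $\|a_j\|_4\le C\lambda_s^{j/2}$ for $j\le3$. Moreover,
$$
-2e_j=(Q\phi)_xa_j+jQ_{xx}a_{j-1}+a_{j+1},\qquad Q_{xx}\le\lambda_s,
$$
so $\|e_j\|_2\le C\lambda_s^{j/2}\Gamma_s$ for $j\le2$. The barred variables obey the same bounds by Jensen's inequality. Hölder's inequality in Eq. (6) now gives
$$
\int|\partial_x^2(pf_x)|\,d\phi\le C\lambda_s\Gamma_s .
$$

For any $h>0$, Taylor's formula gives $\int|\partial_xF|\le\frac2h\int|F|+\frac h2\int|\partial_x^2F|$. We take $F=pf_x$, optimize $h$, and sum over $x$:
$$
\int|\nabla\cdot(pf)|\,d\phi\le C(\lambda_s\Gamma_s)^{1/2}\sum_x\|f_x\|_2^{1/2}\le CN^{3/4}(\lambda_s\Gamma_s\Delta_s)^{1/2}.\tag{7}
$$

Let $\Phi_s(\phi)$ be the backward solution with $\Phi_{s''}(\phi)=\phi$. During its lifetime, $q_s(\phi)=p_s(\Phi_s)\det\nabla\Phi_s$ satisfies
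$$
\partial_sq_s=-[\nabla\cdot(p_sf_s)](\Phi_s)\det\nabla\Phi_s .
$$
Let $V(\phi)=\int|\partial_sq_s|\,ds$, integrated over the lifetime within $[s',s'']$. By a change of variables, $\int V\,d\phi$ is at most the time integral of Eq. (7). In the same way,
$$
\iint q_s\,\|u_s^{\rm loc}(\Phi_s)\|\,ds\,d\phi\le\int\mathbb E\|u^{\rm loc}_s\|\,ds<\infty .
$$
A trajectory that blows up has infinite length. Therefore $\inf_sq_s=0$ for almost every such trajectory, and so $p_{s''}(\phi)\le V(\phi)$ there. On surviving trajectories, $(q_{s''}-q_{s'})_+\le V$. It follows that
$$
{\rm TV}(p_{s'},\hat p)=\int_{\text{blow-up}}p_{s''}\,d\phi+\int_{\text{survival}}(q_{s''}-q_{s'})_+\,d\phi\le\int V\,d\phi .\qquad\square
$$

### C. Locality after site decimation

The map $\mathcal R_b$ has a slowly decaying kernel, so it does not obviously preserve locality. We show that a coarse patch, together with fresh noise, can simulate a fine patch. This is a comparison of statistical experiments in the sense of Blackwell and Le Cam [13].

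**Proposition III.3.** *Local approximation of the decimated velocity.—* For velocity local data, the local approximation error of $\tilde u_s$ with the windows of Definition II.2 is negligible for all $s\in[s_0,s_1]$.

*Proof.* If $b=L/2$, each window is the whole coarse lattice. Otherwise $s<4b^2n$, so $\ell_s\le3b\sqrt n$. For $b=1$ the claim follows from Eq. (5). We may thus assume $b\ge2$ and $b^2n\le s<4b^2n$.

Write $\mathcal R=\mathcal R_b$. Let $\approx$ denote a negligible difference, in operator norm for matrices and in $L^2$ for random variables. Fix a coarse site $y$ and put $x=by$. Let $D$ be the fine ball of radius $n\ell_s$ around $x$, and let $\tilde D$ be the coarse ball of radius $4n^{3/2}$ around $y$.

*Step 1: a local reconstruction map.* Let $\Pi$ project onto the modes with $|k|_\infty<\pi/b$, and let $(\mathcal E\phi)_z=b^{d/2}\phi_{bz}$. Then $\mathcal R\Pi=\mathcal E\Pi$, and hence $\Pi\mathcal E^\top\mathcal R=\Pi$. Let $F$ be the convolution with symbol
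$$
F(k)=\mathbb P\left[k+\frac{\zeta}{b\sqrt n}\in\left[-\frac{\pi}{2b},\frac{\pi}{2b}\right]^d+2\pi\mathbb Z^d\right],\qquad\zeta\sim\mathcal N(0,I_d).
$$
Gaussian tails give $F(k)\le Ce^{-cn}$ for $|k|_\infty\ge\pi/b$, and $1-F(k)\le Ce^{-cn}$ for $|k|_\infty\le\pi/(4b)$. Outside the latter region, $s\omega(k)\ge n/4$. Consequently,
$$
F\approx F\Pi,\qquad(1-F)e^{-sQ/2}\approx0,\qquad(1-\Pi)e^{-sQ/2}\approx0.\tag{8}
$$

The Fourier coefficients of $F$ are bounded by $e^{-|z|^2/(2b^2n)}$. Truncating them to $|z|\le bn$ gives a convolution $F'\approx F$, and
$$
F'\mathcal E^\top\mathcal R\approx F\Pi\mathcal E^\top\mathcal R=F\Pi\approx F .
$$
We have $FC_sF\preceq C_s$, and $\lambda_s$ is polynomial. Dividing $F'\mathcal E^\top$ by one plus a negligible number therefore gives a matrix $T$ with
$$
T\mathcal R\approx F,\qquad (T\mathcal R)C_s(T\mathcal R)^\top\preceq C_s .\tag{9}
$$
Since $n\ell_s+bn\le4bn^{3/2}$, the restriction $(T\psi)_D$ depends only on $\psi_{\tilde D}$.

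*Step 2: simulation.* Let $\phi'=T\psi+Z'$, where $Z'$ is an independent centered Gaussian field with covariance $C_s-(T\mathcal R)C_s(T\mathcal R)^\top$. Given $\phi_0$, the fields $\phi'$ and $\phi$ are Gaussian with the same covariance $C_s$. Their means are $T\mathcal R\xi$ and $\xi$. By Eqs. (8) and (9) and Pinsker's inequality, the laws of $(\phi_0,\phi')$ and $(\phi_0,\phi)$ are within a negligible total variation distance $t>0$.

Set $X=(H\phi_0)_x$, and write ${\rm err}(Y)=\mathbb E(X-\mathbb E[X|Y])^2$ for an observation $Y$. Clipping $X$ at level $t^{-1/4}$ changes each $\sqrt{\rm err}$ by at most $\|X\|_4^2\,t^{1/4}$. For the clipped variable, applying the best estimator for $\phi_D$ to $\phi'_D$ increases the squared error by at most $4t^{1/2}$. Since $Z'$ is independent of $(\phi_0,\psi)$, we obtain
$$
{\rm err}(\psi_{\tilde D})\le{\rm err}(\phi'_D)\le{\rm err}(\phi_D)+\text{negligible}.
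$$
Subtracting ${\rm err}(\phi)$ and using orthogonality gives
$$
\big\|\mathbb E[X|\phi]-\mathbb E[X|\psi_{\tilde D}]\big\|_2^2\le\big\|\mathbb E[X|\phi]-\mathbb E[X|\phi_D]\big\|_2^2+\text{negligible}.\tag{10}
$$

*Step 3: the velocity.* By Eq. (2), $\mathbb E[X|\phi]=(J\phi)_x-2u_x$. Both terms are negligibly far from functions of $\phi_D$, the first by Lemmas A.1 and A.2 and the second by Eq. (5). Hence the right side of Eq. (10) is negligible.

Equations (8) and (9) also give $(J\phi)_x\approx(JT\psi)_x\approx(J\mathbf 1_DT\psi)_x$. Thus $u_x$ is negligibly far from a function of $\psi_{\tilde D}$.

Finally, Eqs. (2) and (8) give $u\approx\Pi u$, so $(\mathcal Ru)_y\approx b^{d/2}u_x$. Conditioning on $\psi$ is an $L^2$ contraction that fixes functions of $\psi_{\tilde D}$. By Eq. (4), $\tilde u_y$ is therefore negligibly far from such a function. Summing over $y$ proves the claim. $\square$

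*Proof of Theorem III.1.* Given $\phi_0$, the real Fourier modes of $\phi$ are independent. Consider any set of modes with $sQ(k)\ge n$. Their conditional law has relative entropy
$$
\frac12\sum_k\left[Q(k)e^{-sQ(k)}\phi_{0k}^2-e^{-sQ(k)}-\ln\left(1-e^{-sQ(k)}\right)\right]\le Ce^{-n}\left(\|\phi_0\|^2+N\right)
$$
with respect to their law under $p_{\rm GS}$. Replacing them by independent samples from $p_{\rm GS}$ therefore costs a negligible total variation error. This applies to all modes at time $s_1$. It also applies to the missing modes at each lifting time $s=b^2n$, because these have $\omega(k)\ge4/b^2$.

The quantities $\lambda_s$, $\Gamma_s$, and $s_1$ are polynomial on every lattice used. The velocity error is negligible by Eq. (5) or Proposition III.3. By Theorem III.2, each ODE segment thus contributes a negligible error. There are $O(\ln L)$ steps, and each is a Markov kernel, so their errors add. Hence ${\rm TV}(p_{s_0},\hat p)$ is negligible.

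Clipping moves $p_{s_0}$ by at most $(\mathbb E\|\phi\|^4)^{1/2}/R_0=\varepsilon/2$ in $W_2$. The two clipped laws are within $2R_0\sqrt{N\,{\rm TV}(p_{s_0},\hat p)}$ of each other, which is negligible. Taking $K$ large proves both assertions. $\square$

## IV. LOCAL APPROXIMABILITY FOR FERROMAGNETS

### A. Data distributions and main theorem

Consider the spin system with weight $\exp(\beta\sum_{\langle xy\rangle}\sigma_x\sigma_y)\prod_x\rho(d\sigma_x)$. For the Ising model, $\rho$ is uniform on $\{\pm1\}$. For the $\varphi^4$ model, $\rho(d\sigma)\propto e^{-g\sigma^4/4-\nu\sigma^2/2}d\sigma$ with $g>0$ and $\nu\in\mathbb R$.

Let $\chi(\beta)$ be the susceptibility on $\mathbb Z^d$, and let $\beta_c=\sup\{\beta:\chi(\beta)<\infty\}$. For $d\ge5$, define the finite constant
$$
B_d=\int_{[-\pi,\pi]^d}\frac{d^dk}{(2\pi)^d}\,\frac1{\omega(k)^2}.
$$
We treat two classes of data on $\Omega_L$.

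* **(a) Up to and including criticality.** Here $d\ge5$ and $m=1/L$, and $\phi_0=\sigma$ is the $\varphi^4$ field with $g<1/(9B_d)$ and $\beta=1\le\beta_c$.
* **(b) Above the critical temperature.** Here $d\ge1$, the field $\sigma$ is Ising or $\varphi^4$ with $0<\beta<\beta_c$, and $\phi_0=\theta\sigma$ with $0<\theta^2\le1/(13d\chi(\beta))$.

In class (a), $\beta=1$ is the normalization of the gradient term used in Ref. [3], and $\beta_c=1$ is the critical point. In class (b), choosing $\theta$ is equivalent to choosing the amplitude of the RG noise. From now on, constants may depend on the fixed model parameters, and $L$ is sufficiently large.

**Theorem IV.1.** *Unconditional local approximability.—* Data of classes (a) and (b) are velocity local for all $s>0$. Let $s_0=(\varepsilon/L)^\gamma$, and take first $\gamma$ and then $K$ to be large enough constants. Then the direct sampler, without clipping, satisfies
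$$
W_2(p_{\rm data},\hat p)\le\varepsilon .
$$
The clipped decimated sampler has $W_2$ error at most $2\varepsilon$. For $\varphi^4$ data, both samplers also satisfy ${\rm TV}(p_{\rm data},\hat p)\le\varepsilon$.

The main step is a pointwise locality estimate. For a matrix $X$, put
$$
X_w=e^wXe^{-w},\qquad[X]_\kappa=\sup_w\|X_w\|,
$$
where $w$ ranges over real functions on $\Omega_L$ with $|w_x-w_y|\le\kappa|x-y|$, acting by multiplication.

**Theorem IV.2.** *Quasi-locality of the heat-kernel RG flow.—* There are $c,c_*,C>0$ such that, for every configuration $\phi$,
$$
[\nabla u_s(\phi)]_{c/\ell_s}\le C\ell_s^2/s^2 .
$$
This holds for $0<s\le c_*L^2$ in class (a) and for all $s>0$ in class (b).

*Remark.* The effective interaction $V_\Lambda$ of Ref. [3] satisfies $\nabla V_\Lambda=2u_s$. For $\Lambda\le1$ in the stated range, the theorem gives $|\partial_x\partial_yV_\Lambda(\phi)|\le C\Lambda^2e^{-c\Lambda|x-y|}$, with no restriction to small fields.

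### B. Correlation inequalities

Let $G$ be the zero-field two-point function on the torus, and let $\chi_L=\sum_xG_{0x}$. Let $G^S$ be the two-point function on a finite set $S\ni0$ with free boundary conditions, and define
$$
\varphi_\beta(S)=\beta\sum_{x\in S,\ y\notin S,\ x\sim y}G^S_{0x}.
$$
We use the following published results.

* **(F1) Griffiths and FKG inequalities.** Zero-field two-point functions increase with the couplings and decrease with $\nu$. Expectations of increasing functions increase with the external field.
* **(F2) Ding–Song–Sun inequality** ([12], Corollary 1.3; for $\varphi^4$, [11], Proposition 2.4). On any finite graph and in any real external field $h$, one has $0\le{\rm Cov}_h(\sigma_x,\sigma_y)\le\langle\sigma_x\sigma_y\rangle_{h=0}$.
* **(F3) Infrared bound** [14]. On an even torus, $\hat G(k)\le1/(\beta\omega(k))$ for $k\ne0$.
* **(F4) Skeleton inequality** [15]. The zero-field fourth cumulant of the $\varphi^4$ model satisfies $U_4(x_1,\dots,x_4)\ge-6g\sum_z\prod_iG_{x_iz}$.
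* **(F5) Mean-field bounds** ([16]; [17], Definition 1.1 and Remark 1.7). Fix $\rho$ and $d\ge5$. For $\beta_c/2\le\beta<\beta_c$, one has $\chi(\beta)\le C/(\beta_c-\beta)$, and some $S\ni0$ of diameter at most $C(\beta_c-\beta)^{-1/2}$ has $\varphi_\beta(S)<1/2$. By (F1), this extends to all $\beta<\beta_c$.

The first lemma is a standard consequence of the Simon–Lieb inequality [18]. We prove the form that we need.

**Lemma IV.3.** *Exponential moment of the two-point function.—* Suppose $\varphi_\beta(S)\le1/2$, and let $r={\rm diam}\,S+1$. If $L>2r+1$ and $e^{\kappa r}\le3/2$, then
$$
\sum_zG_{0z}e^{\kappa|z|}\le6\min\{\chi_L,\chi(\beta)\}.
$$

*Proof.* By (F2), the function $f(h)=\sum_{x\in S}G^S_{0x}h_x-\langle\sigma_0\rangle_{S,h}$ is nondecreasing. It is also odd.

Apply a field $t>0$ at a site $z$ of the torus. Given the spins outside $S$, those in $S$ feel the field $h+t\delta_z$, where $h_x=\beta\sum_{y\sim x,\,y\notin S}\sigma_y$. By (F1) and spin-flip symmetry, $\langle f(h+t\delta_z)\rangle_t\ge\langle f(h)\rangle_0=0$. Dividing by $t$ and letting $t\downarrow0$ gives
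$$
G_{0z}\le G^S_{0z}\mathbf 1_{z\in S}+\beta\sum_{x\in S,\ y\notin S,\ x\sim y}G^S_{0x}G_{yz}.
$$
The weighted sum $I$ in the statement therefore satisfies $I\le\frac32\sum_{z\in S}G^S_{0z}+\frac34I$. By (F1), $\sum_{z\in S}G^S_{0z}\le\min\{\chi_L,\chi(\beta)\}$. $\square$

As noted in Ref. [11], (F2) bounds the covariance matrix by $\chi_L$ in operator norm. This is not enough for our argument at criticality. Using both sides of (F2) gains a factor of nearly two at high wavenumbers.

**Lemma IV.4.** *Covariance bound in an arbitrary field.—* For every $h$,
$$
{\rm Cov}_h(\sigma)\preceq\tfrac12(\chi_L+G).
$$

*Proof.* For real $f$, (F2) allows us to discard the pairs with $f_xf_y<0$. Thus
$$
(f,{\rm Cov}_hf)\le\sum_{x,y}G_{xy}(f_xf_y)_+=\tfrac12(|f|,G|f|)+\tfrac12(f,Gf).
$$
Since $\|G\|=\chi_L$, the claim follows. $\square$

### C. Quasi-locality of the RG flow

The measure (3) is not ferromagnetic in general. We write it as a ferromagnet multiplied by $e^{(\phi_0,R\phi_0)/2}$ with $R$ positive definite. Lemma A.3 preserves exponential decay under this operation, provided the covariances of the ferromagnet stay strictly below $R^{-1}$.

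*Proof of Theorem IV.2.* Write $\ell=\ell_s$ and $j(z)=z/(e^z-1)$. Let $\mu=j(sm^2)/s$ be the symbol of $J$ at $k=0$. For a small constant $\delta>0$, define
$$
\eta=\frac{\delta}{2d\ell^2},\qquad M=\mu+\frac{2\delta}{\ell^2}+\eta A,\qquad R=M-J .
$$
Since $-1/2\le j'\le0$ on $[0,\infty)$, the symbol of $R$ satisfies
$$
\frac{\delta}{\ell^2}\le R(k)\le\frac{3\delta}{\ell^2}+\min\left\{\mu,\frac{\omega(k)}2\right\}.\tag{11}
$$
Lemma A.2 gives $[R]_{c/\ell}\le C/\ell^2$.

Let $\pi\propto e^{-(\phi_0,M\phi_0)/2}p_{\rm data}$. This is a ferromagnet of the same type, with a slightly smaller coupling and, for $\varphi^4$, a larger $\nu$. Let $\Sigma(h)$ be its covariance in the external field $h$. We claim that, for some constant $\delta'>0$ and all $h$,
$$
[\Sigma(h)]_{c/\ell}\le C\ell^2,\qquad\Sigma(h)\preceq(1-\delta')R^{-1}.\tag{12}
$$

*Class (b).* Since $\chi(\beta)<\infty$, some fixed box $S$ has $\varphi_\beta(S)\le1/2$. Then (F1), (F2), and Lemmas IV.3 and A.1 give $[\Sigma(h)]_c\le6\theta^2\chi(\beta)\le6/(13d)$. By Eq. (11), $\|R\|\le2d+3\delta$. This proves Eq. (12) for small $\delta$.

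*Class (a).* The condition on $g$ allows us to fix $\Theta$ with
$$
(1-3gB_d)^{-1}<\Theta<3/2 .
$$
Consider the torus models with coupling $1-\eta$ and any $\nu'\ge\nu$. At $\nu'=\nu$, (F5) provides a set $S$ of diameter at most $C_\delta\ell$ with $\varphi_{1-\eta}(S)<1/2$. By (F1), the same set works for every $\nu'\ge\nu$. It fits in the torus when $s\le c_*L^2$, for a small $c_*=c_*(\delta)\le1$. Lemma IV.3 and (F5) then give $\chi_L\le C_\delta\ell^2\le C_\delta L^2$.

We treat the zero mode with this estimate and the other modes with (F3):
$$
\mathcal B:=\sum_xG_{0x}^2\le\frac{\chi_L^2}{N}+\frac1{(1-\delta)^2N}\sum_{k\ne0}\frac1{\omega(k)^2}\le\frac{B_d}{(1-\delta)^2}+o(1).
$$
Because $d\ge5$, the error vanishes as $L\to\infty$, uniformly in $s$ and $\nu'$. For small $\delta$ and large $L$, we thus have $1-3g\mathcal B\ge1/\Theta$.

We now use the classical differential inequality for the susceptibility [16]. By (F4),
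$$
-\frac{\partial\chi_L}{\partial\nu'}=\chi_L^2+\frac12\sum_{x,z}U_4(0,x,z,z)\ge(1-3g\mathcal B)\chi_L^2\ge\frac{\chi_L^2}\Theta .
$$
Integrating from $\nu$ to $\nu+\mu+2\delta/\ell^2$ shows that the susceptibility of $\pi$ satisfies
$$
\chi_L\le\Theta/\mu\le3\ell^2 .\tag{13}
$$
The last step uses $sm^2\le1$, which gives $\mu\ge j(1)/s\ge1/(2\ell^2)$.

The first part of Eq. (12) follows from Eq. (13), (F2), and Lemmas IV.3 and A.1. For the second part, we combine Eqs. (11) and (13) with (F3) and $\hat G\le\chi_L$:
$$
R(k)\,\frac{\chi_L+\hat G(k)}2\le\frac{3\delta\chi_L}{\ell^2}+\frac{\mu\chi_L}2+\frac{\omega(k)\hat G(k)}4\le9\delta+\frac\Theta2+\frac1{4(1-\delta)} .
$$
Since $\Theta<3/2$, the right side is below one for small $\delta$. Lemma IV.4 then completes the proof of Eq. (12).

*Conclusion.* In both classes, the measure (3) is proportional to $e^{(\phi_0,R\phi_0)/2+(H\phi,\phi_0)}\pi(d\phi_0)$. Lemma A.3 gives $[{\rm Cov}(\phi_0|\phi)]_{c/\ell}\le C\ell^2$. Differentiating Eq. (2) yields
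$$
2\nabla u_s=J-H\,{\rm Cov}(\phi_0|\phi)\,H,
$$
and Lemma A.2 finishes the proof. $\square$

*Proof of Theorem IV.1.* Suppose $\phi$ and $\phi'$ agree within distance $l$ of $x$. Integrating Theorem IV.2 along the segment between them and using Lemma A.1 gives
$$
|u_{s,x}(\phi)-u_{s,x}(\phi')|\le C\ell_s^2s^{-2}e^{-cl/\ell_s}\|\phi-\phi'\| .\tag{14}
$$
Both classes satisfy
$$
\ln\mathbb E\,e^{\|\phi_0\|^2}\le CN .\tag{15}
$$
To see this, bound the interaction above and below using $|\sum_{\langle xy\rangle}\sigma_x\sigma_y|\le d\|\sigma\|^2$, after which the integrals factorize.

Take $\phi'$ in Eq. (14) to vanish outside the ball, and use $\mathbb E\|\phi\|^2\le CN\ell_s^2$. This proves Eq. (5) in the range of Theorem IV.2. Larger $s$ were treated after Definition III.1. By the proof of Theorem III.1, ${\rm TV}(p_{s_0},\hat p)$ is therefore negligible for both samplers.

By Lemma B.1, the output of the direct sampler has a polynomial fourth moment. Under a maximal coupling $(Y,Y')$ of $p_{s_0}$ and $\hat p$,
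$$
W_2^2(p_{s_0},\hat p)\le\left(\mathbb E\|Y-Y'\|^4\right)^{1/2}{\rm TV}(p_{s_0},\hat p)^{1/2},
$$
which is negligible.

It remains to compare $p_{s_0}$ with the data. Equation (1) gives
$$
W_2^2(p_{s_0},p_{\rm data})\le Ns_0+Cs_0^2\,\mathbb E\|\phi_0\|^2\le CNs_0 .
$$
For $\varphi^4$ data, let $\mathcal Lp=\frac12\nabla\cdot(Q\phi\,p+\nabla p)$ be the Fokker–Planck operator of the path. Then $\mathcal Lp_{\rm data}/p_{\rm data}$ is a polynomial of degree six with $O(N)$ terms, so $\int|\mathcal Lp_{\rm data}|\le L^C$ by Eq. (15). The semigroup contracts $L^1$, and hence ${\rm TV}(p_{s_0},p_{\rm data})\le s_0L^C$. Both endpoint errors are at most $\varepsilon/2$ for large $\gamma$. $\square$

## V. OPTIMALITY OF THE PATCH SIZES

The exponent $3/2$ has two sources. The buffer must extend over $\ln L$ RG lengths. In addition, the lattice must resolve wavenumbers up to order $\Lambda\sqrt{\ln L}$, because lower modes are not yet close enough to $p_{\rm GS}$. Both effects occur in a single Gaussian example.

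**Theorem V.1.** *Lower bounds.—* Let $m=1/L$ and $p_{\rm data}=\mathcal N(0,(2Q)^{-1})$. These data are velocity local. There is $c_0>0$ such that the following hold for large $L$.

1. If $1\le s\le L^{c_0}$ and $l\le c_0\sqrt s\,\ln L$, then $\Delta_s(l)\ge1$.
2. If $s\le c_0\ln L$, every law obtained by Gaussian lifting from a coarser lattice is at total variation distance $1-o(1)$ from $p_s$.

A sampler that tracks the path in total variation must therefore work on the original lattice at $s=c_0\ln L$. A velocity error below one at that time requires windows of radius at least $(c_0\ln L)^{3/2}$.

*Proof.* The covariance of $p_s$ is $Q^{-1}(1-e^{-sQ}/2)$. Hence $u_s=U\phi$, where
$$
U=\tfrac12QP,\qquad P=\sum_{i\ge1}2^{-i}e^{-isQ}=(2e^{sQ}-1)^{-1}.
$$
Lemma A.2 gives $[U]_{c/\ell_s}\le C/s$, which implies velocity locality.

The precision matrix of $p_s$ is bounded by $2\|Q\|$, so its conditional covariances are bounded below. Therefore
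$$
\Delta_s(l)\ge c\sqrt N\,U_*,\qquad U_*=\max_{|y|>l}|U_{0y}|.\tag{16}
$$
By monotonicity, we may assume that $l$ is a positive integer. Set $f_y=\binom{|y_1|-l+1}{2}$ for $|y_1|>l$, and $f_y=0$ otherwise. The second difference of $f$ equals $\mathbf 1_{|y_1|\ge l}$, except at $|y_1|=L/2$, where it is at least $-L$. It follows that
$$
-(Qf)_y\ge\mathbf 1_{|y_1|\ge l}-6|y_1|^2/L .
$$

The kernel of $e^{-tQ}$ is $e^{-tm^2}$ times that of a continuous-time simple random walk. This gives $\sum_yP_{0y}|y_1|^2\le4s$. Uniformly in $s\ge1$, the first coordinate of the walk advances by an amount in $[\sqrt s,2\sqrt s]$ during time $s$ with probability at least $c$. Requiring this in $i=\lceil l/\sqrt s\rceil$ consecutive intervals gives
$$
-2(Uf)_0\ge e^{-C(1+l/\sqrt s)}-24s/L .
$$
On the other hand,
$$
|(Uf)_0|\le U_*^{1/2}\sum_y|y|^2|U_{0y}|^{1/2}\le Cs^{1+d/2}U_*^{1/2}.
$$
For small $c_0$, the last two bounds imply $U_*\ge L^{-1/4}$. Equation (16) proves part 1.

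For part 2, decrease $c_0$ so that $e^{-sQ}\succeq L^{-1/4}$. At least $N/2$ modes are resampled in a lifting. The average of $Q(k)\phi_k^2$ over these modes has mean $1$ after lifting, and mean at most $1-L^{-1/4}/2$ under $p_s$. Its variance is at most $4/N$ under both laws. Chebyshev's inequality separates them with probability $1-o(1)$. $\square$

*Remark.* These bounds match the widths in Theorem III.1 whenever $\varepsilon\ge L^{-O(1)}$. They concern approximation of the RGFM path and its velocity. They do not exclude a sampler that leaves the path and still has an accurate output.

## VI. DISCUSSION

Mean-square locality of the velocity, together with a fourth-moment bound, suffices for the whole RGFM construction, including site decimation. For the heat-kernel cutoff, the patch side needed to follow the path is of order $\ln^{3/2}L$, slightly larger than the $\ln L$ proposed in Ref. [3]. One evaluation of the velocity still reads only $O(L^d\ln^{3d/2}(L/\varepsilon))$ field values. For the critical $\varphi^4$ model in $d\ge5$ with $g<1/(9B_d)$, the accuracy guarantees hold with no unverified hypothesis.

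Several limitations remain. As in Ref. [3], we use the exact patchwise minimizer in continuous time, so training and time-discretization errors are not included. For general data, our $W_2$ bound requires clipping, although the total variation bound does not. The argument at criticality needs a small bubble diagram and does not reach $d\le4$ or strong coupling. Velocity locality in the ordered phase is also not proved here. By Theorem III.1, each of these cases now requires only the mean-square estimate (5) and a moment bound.

## APPENDIX A: MATHEMATICAL LEMMAS

Conjugation by exponential weights goes back to Combes and Thomas [19].

**Lemma A.1.** *Weighted norms.—* The norm $[\cdot]_\kappa$ is submultiplicative and has the following properties.

1. If $f$ vanishes within distance $l$ of $x$, then $|(Xf)_x|\le[X]_\kappa e^{-\kappa l}\|f\|$. Also, $|X_{xy}|\le[X]_\kappa e^{-\kappa|x-y|}$.
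2. If $|X_{xy}|\le G(x-y)$, then $[X]_\kappa\le\sum_zG(z)e^{\kappa|z|}$.
3. If $w$ is $\vartheta\kappa$-Lipschitz with $0<\vartheta\le1$, then $\|X_w-X\|\le2\vartheta[X]_\kappa$.

*Proof.* Submultiplicativity follows from $(XY)_w=X_wY_w$. For part 1, take $w_y=-\kappa|y-x|$. Part 2 is Young's convolution inequality. For part 3, the analytic function $z\mapsto X_{zw/\vartheta}-X$ vanishes at zero. It is bounded by $2[X]_\kappa$ on the unit disk, because the imaginary part of $z$ acts by unitary conjugation. The Schwarz lemma at $z=\vartheta$ gives the claim. $\square$

**Lemma A.2.** *Locality of the RG kernels.—* Let $\kappa=1/(4\sqrt d\,\ell_s)$, and let $\mu$ be the symbol of $J$ at $k=0$. Then
$$
[J]_\kappa+[H]_\kappa+\left[\frac{Q}{2e^{sQ}-1}\right]_\kappa\le\frac Cs,\qquad[J-\mu]_\kappa\le\frac C{\ell_s^2}.
$$

*Proof.* Let $f$ be a complex unit vector, let $q=(f,Qf)$, and let $w$ be $\kappa$-Lipschitz. Summing over edges, and using ${\rm Im}(\bar f_xf_y)={\rm Im}(\bar f_x(f_y-f_x))$, gives
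$$
{\rm Re}(f,Q_wf)\ge q-2d\kappa^2,\qquad|{\rm Im}(f,Q_wf)|\le2\sqrt{dq}\,\sinh\kappa\le q+2d\kappa^2 .
$$
The numerical range of $sQ_w$ therefore lies in the sector $|{\rm Im}\,z|\le{\rm Re}\,z+1/4$. On the contour $|{\rm Im}\,z|={\rm Re}\,z+1/2$, its resolvent has norm at most $4\sqrt2$.

The functions $z/(e^z-1)$, $z/(2\sinh(z/2))$, and $z/(2e^z-1)$ are analytic on and inside this contour and decay exponentially there. Cauchy's formula proves the first bound, which implies the second for $s\ge1$. For $s\le1$, insert
$$
(z-sQ_w)^{-1}-(z-sm^2)^{-1}=s\,(z-sQ_w)^{-1}(Q_w-m^2)(z-sm^2)^{-1}
$$
into the same formula and use $\|Q_w-m^2\|\le C$. $\square$

The next lemma uses the reduction to a log-concave auxiliary field due to Bauerschmidt and Bodineau [20]. It then applies a coupling version of the Helffer–Sjöstrand estimate [21].

**Lemma A.3.** *Quadratic deformation.—* Let $\pi$ have a finite Laplace transform, with covariance $\Sigma(h)$ in the external field $h$. Let $R$ be symmetric. Suppose that, for some $0<a<1$ and all $h$,
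$$
R\succeq\frac a{\ell^2},\qquad[R]_\kappa\le\frac1{a\ell^2},\qquad[\Sigma(h)]_\kappa\le\frac{\ell^2}a,\qquad\Sigma(h)\preceq(1-a)R^{-1}.
$$
Then the covariance $\Sigma^R(h)$ of the measure proportional to $e^{(\phi,R\phi)/2+(h,\phi)}\pi(d\phi)$ satisfies $[\Sigma^R(h)]_{\vartheta\kappa}\le C\ell^2$. The constants $\vartheta,C>0$ depend only on $a$.

*Proof.* Rescale the field so that $\ell=1$. Define
$$
\mathcal S(\zeta)=\tfrac12(\zeta,R^{-1}\zeta)-\ln\int e^{(\zeta,\phi)}\pi(d\phi).
$$
Gaussian integration shows that the deformed partition function is proportional to
$$
e^{-(h,R^{-1}h)/2}\int e^{-\mathcal S(\zeta)+(v,\zeta)}d\zeta,\qquad v=R^{-1}h .
$$
Differentiating its logarithm twice gives
$$
\Sigma^R(h)=R^{-1}\,{\rm Cov}_v(\zeta)\,R^{-1}-R^{-1}.\tag{A1}
$$

Put $\vartheta_1=a^2/4$. Lemma A.1 and a Neumann series give $[R^{-1}]_{\vartheta_1\kappa}\le2/a$. The Hessian $X=R^{-1}-\Sigma(\zeta)$ of $\mathcal S$ thus satisfies $X\succeq a^2$ and $[X]_{\vartheta_1\kappa}\le3/a$. Set $\vartheta=\vartheta_1a^3/12$. For every $\vartheta\kappa$-Lipschitz $w$, Lemma A.1 gives
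$$
(f,X_wf)\ge\tfrac12a^2\|f\|^2\qquad\text{for all real }f.\tag{A2}
$$

Run the Langevin equation $d\zeta=(v-\nabla\mathcal S)dt+\sqrt2\,dB$ for two values $v,v'$, with the same initial point and the same noise. The difference $y$ solves $\dot y=v-v'-\bar Xy$, where $\bar X$ is an average of Hessians. By Eq. (A2),
$$
\|e^wy\|\le2a^{-2}\|e^w(v-v')\|
$$
at all times. Since $\mathcal S$ is strongly convex, the means converge to their equilibrium values. Letting $t\to\infty$ and then $v'\to v$ gives $[{\rm Cov}_v(\zeta)]_{\vartheta\kappa}\le2/a^2$. Equation (A1) concludes the proof. $\square$

## APPENDIX B: MOMENT BOUND FOR THE DIRECT SAMPLER

**Lemma B.1.** *Polynomial fourth moment.—* For data of class (a) or (b) and large $K$, the direct sampler never blows up, and its output has a polynomial fourth moment.

*Proof.* Write ${\rm poly}$ for a polynomial quantity that does not depend on $\phi$. It suffices to show that
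$$
\|u_s^{\rm loc}(\phi)\|\le\frac Cs\|\phi\|+{\rm poly},\tag{B1}
$$
with $C$ independent of $K$. Indeed, Grönwall's inequality then bounds the output by $(s_1/s_0)^C(\|\phi_{s_1}\|+{\rm poly})$, where $\phi_{s_1}\sim p_{\rm GS}$.

Fix a window $D$, and let $C_D$ be the corresponding block of $C_s$. Conditioning on $\phi_D=y$ reweights the data by $e^{-Y/2}\le1$, where $Y=(y-\xi_D,C_D^{-1}(y-\xi_D))$. Under the data law,
$$
\mathbb EY\le2\lambda_s\left(\|y\|^2+\mathbb E\|\phi_0\|^2\right).
$$
Two applications of Jensen's inequality, together with Eq. (15), give
$$
\mathbb E\big[\|\phi_0\|^2\,\big|\,\phi_D=y\big]\le\ln\mathbb E\,e^{\|\phi_0\|^2}+\tfrac12\mathbb EY\le\lambda_s\|y\|^2+{\rm poly}.\tag{B2}
$$

We first prove Eq. (B1) for the exact velocity, taking $D=\Omega_L$. For $s\ge1$, it follows from Eqs. (2) and (B2), since $\lambda_s\le C$. For $s\le1$, we use the linear growth of a smoothed score, as in Ref. [22]. Reweighting by $e^{-Y/2}$ lowers the mean of $Y$, so
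$$
\|\nabla\ln p_s(y)\|^2\le\lambda_s\,\mathbb E[Y\,|\,\phi=y]\le\lambda_s\,\mathbb EY .
$$
Since $\lambda_s\le C/s$ in this range, Eq. (2) gives the claim.

To pass to the local velocity, let $\phi'\sim p_s$ be conditioned on $\phi'_D=\phi_D$. Gaussian regression gives
$$
\phi'=\xi+(C_s)_{\cdot D}\,C_D^{-1}(\phi_D-\xi_D)+Z^\perp,
$$
where $Z^\perp$ is independent of $\xi$ and of the conditioning, and $\mathbb E\|Z^\perp\|^2\le Ns$. By Eq. (B2), the conditional mean of $\|\phi'-\phi\|$ is at most ${\rm poly}\cdot(1+\|\phi\|)$.

Averaging Eq. (14) over $\phi'$, with $l=n\ell_s$, bounds $\|u_s^{\rm loc}(\phi)-u_s(\phi)\|$ by a negligible multiple of $1+\|\phi\|$. For large $K$ this multiple is at most $1/s_1$, which proves Eq. (B1) in the range of Theorem IV.2. In class (a) with $s>c_*L^2$, every window is the whole torus once $K$ is large, so $u_s^{\rm loc}=u_s$. $\square$
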